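# Error correction in matrix inverse without a trusted input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roche (2018) showed how to correct errors in a matrix inverse with no added redundancy, provided that the input matrix is intact. We study how far this assumption can be relaxed. If an $n\times n$ matrix has branch number at least $d$, then any $k\le d-2$ errors in the matrix and its inverse together can be corrected, and the bound $d-2$ is sharp. When $d=\Omega(n)$, as holds for almost all matrices over any finite field, a randomized algorithm does this in $\widetilde O(n^2+k^\omega)$ field operations, which is Roche's worst-case bound for an intact input. For matrices with no zero minors, we determine exactly which numbers of input and output errors leave the answer unique, and these allow a constant fraction of the output to be wrong. However, correcting $O(n^\epsilon)$ input errors and $n^{1+\epsilon}$ output errors for a random matrix is already as hard as decoding $n^\epsilon$ errors in a random linear code. We also give a converse reduction. When both matrices may have $n$ or more errors and the field has polynomial size, we give unconditional bounds that match up to logarithmic factors in the exponent.

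## 1 Introduction

The input to a computation can serve as redundancy for its output. Gąsieniec et al. (2017) used this to correct a matrix product faster than it can be recomputed, and Roche (2018) did the same for a matrix inverse. Given a matrix $A$ and a copy of $A^{-1}$ with $k$ wrong entries, his algorithm finds the errors in at most $\widetilde O(t+nk+k^\omega)$ field operations, where $t$ is the number of nonzero entries given. Nothing has to be encoded in advance.

This model protects only the output. Yet a faulty memory or a noisy channel can damage the input just as easily, and one wrong entry of $A$ can change every entry of its inverse. The algorithm would then replace a nearly correct answer by an entirely wrong one.

We therefore ask whether a matrix and its inverse can correct *each other*. We show that for almost all matrices they can, for a linear number of errors and within the same time bound. We then give examples and lower bounds showing how much further one can go.

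### 1.1 Our results

Let $A,B\in\mathbb F^{n\times n}$ be unknown matrices with $AB=I$. We are given only
$$\widetilde A=A+D,\qquad \widetilde B=B+E,\qquad \#D\le a,\quad \#E\le b,$$
where $\#$ counts nonzero entries. The positions and values of the errors are adversarial. The problem is symmetric in $A$ and $B$, so we take $a\le b$.

Some condition on $A$ is necessary. For instance, if $N$ has one nonzero entry, off the diagonal, then $(I+N,I)$ is one error away from both $(I,I)$ and $(I+N,I-N)$. Our condition uses the *branch number*
$$d(A)=\min_{\mathbf x\ne0}\ \min\bigl(\#\mathbf x+\#(A\mathbf x),\ \#\mathbf x+\#(A^T\mathbf x)\bigr).$$
It is at least $n/5$ for almost all invertible matrices over any finite field. Its largest value $n+1$ is attained exactly by the *superregular* matrices, those with no zero minors.

**Correcting both matrices.** If $d(A)\ge d$, then any $k\le d-2$ errors in total can be corrected deterministically with $\widetilde O(n^\omega)$ field operations. For $k\le d/4$, a Monte Carlo algorithm needs only $\widetilde O(t+k^\omega)$. Thus the cost is
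$$\widetilde O(n^2+k^\omega)$$
throughout the range whenever $d=\Omega(n)$ (Theorem 5.2). An example shows that $d-1$ errors cannot always be corrected.

**Uniqueness.** Many more errors leave the answer unique if most of them are in one matrix. For superregular $A$ and $1\le a\le b$, the answer is always unique if and only if
$$2b<n(n+1-2a)$$
(Theorem 6.2). This permits $n/4$ input errors together with $n^2/4$ output errors.

**Lower bounds.** An algorithm that corrects $a$ input errors and $b$ output errors can decode a linear code of length $2n$ with $\lfloor a/2\rfloor$ errors in one half and $\lfloor b/n\rfloor$ in the other (Theorem 7.1, for $b\le n^2/2-n$). The reduction sends uniformly random invertible matrices to uniformly random invertible matrices.

Assuming that random linear codes are hard to decode from $n^\epsilon$ errors, no polynomial-time algorithm can therefore handle $a=2n^\epsilon$ and $b=n^{1+\epsilon}$. These parameters are far inside the range where the answer is unique. With $a=0$, in contrast, every $b$ is easy. For matrix *products*, the same assumption rules out even $2n^\epsilon$ errors in total (Proposition 7.3).

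**Matching algorithms.** Section 8 gives a reduction in the other direction, and an algorithm for the case where both matrices have many errors. Table 1 summarizes the outcome.

| Errors | Answer | Cost |
|---|---|---|
| $a+b\le d-2$ | unique | $\widetilde O(n^2+(a+b)^\omega)$ |
| $1\le a\le d/16$, $\ b\le d^2/32$ | unique | reductions to and from decoding; at most $(nq)^{O(1+\min(a,\,b/n))}$ |
| $n\le a\le b\le n^2/2$ | a list | at least $\Omega(q^{\lfloor a/n\rfloor\lfloor b/n\rfloor})$; at most $(nq)^{O((ab/n^2)\log nq)}$ |

*Table 1: Correction for almost all invertible matrices over $\mathbb F_q$, with $d=n/5$. None of these statements needs a hardness assumption.*

**Domains.** The uniqueness results, the algorithm for $d-2$ errors, and both worst-case reductions hold over any field. Like Roche's algorithm, our fast variant uses an element of multiplicative order at least $n$; over a small finite field we take it from an extension of logarithmic degree. Statements that mention $q$ or random matrices concern $\mathbb F_q$. Our hard instances have structured errors, and we prove no hardness for independent random errors.

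### 1.2 Related work

Product correction and output-sparse multiplication have since been improved by Künnemann (2018), Abboud et al. (2024), and Graia (2026). Dumas et al. (2019) extended error correction to LU factorization and system solving. All of these assume an intact input.

Algorithm-based fault tolerance (Huang and Abraham, 1984) instead appends checksums before any error occurs. In that setting Shi et al. (2025) correct two errors located in the factors or the product. We know of no earlier treatment of errors in both a matrix and its inverse without such an encoding.

Branch numbers come from block cipher design (Daemen and Rijmen, 2002). In coding terms, $d(A)$ is the smaller of the distance and the dual distance of the code $\{(\mathbf x,A\mathbf x)\}$. The closest result in spirit to Theorem 5.2 is that of Metzner and Kapturowski (1990). They correct $d-2$ common error positions in interleaved words of any linear code of distance $d$, provided the errors have full rank. Our pairs do not form a linear code, and we impose no rank condition.

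Covering errors by rows and columns is familiar from crisscross codes (Roth, 1991), and comparing row and column decodings is standard for product codes. Lemma 6.1 is a nonlinear analogue of the uncertainty principles for supports (Donoho and Stark, 1989). Once the errors have been located, our fast algorithm recovers their values by Roche's method of interpolation and halving.

## 2 Overview

**Correcting both matrices.** The algorithm has three steps.

1. Use the two residuals $\widetilde A\widetilde B-I$ and $\widetilde B\widetilde A-I$ to find the columns of $\widetilde A$ and $\widetilde B$ that contain errors.
2. From the intact columns of $\widetilde B$, select a small invertible submatrix that determines the errors in $\widetilde A$.
3. Recover those errors by sparse interpolation, and then treat $\widetilde B$ in the same way.

The main point is in Step 1. An error in $\widetilde A$ affects one row of the first residual, while an error in $\widetilde B$ affects one column. The branch number forces each affected row or column to contain so many nonzeros that the remaining errors cannot disguise it (Section 4). The other two steps are in Section 5.

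**Lower bounds.** Step 1 works because an adversary needs about $n$ errors in $\widetilde B$ to alter a whole row of it. With $\beta n$ errors, the adversary can alter $\beta$ rows in a consistent way. We use this to build an instance in which all $n$ columns carry the same noisy codeword, up to scaling, so that together they reveal no more than one of them. Section 6 shows that the answer is still unique, Section 7 gives the reduction, and Section 8 gives its converse.

## 3 Notation and preliminaries

We assume $n\ge2$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, and $\omega$ is any feasible exponent of matrix multiplication. Inverses and maximal nonsingular submatrices can be computed deterministically in $\widetilde O(n^\omega)$ operations (Ibarra et al., 1982).

We write $\mathbf u_j$ for the $j$th unit vector, $M_j$ for the $j$th column of $M$, and $M_{P,Q}$ for the submatrix with rows $P$ and columns $Q$. A star denotes all indices. We set $t=\#\widetilde A+\#\widetilde B$.

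An *inverse pair* is a pair $(A,A^{-1})$. Two pairs are *within $(a,b)$* if their first matrices differ in at most $a$ entries and their second matrices in at most $b$.

The first fact is immediate from the definition of the branch number. The equivalence of $d(A)=n+1$ with superregularity is the usual characterization of MDS codes (MacWilliams and Sloane, 1977, Chapter 11).

**Fact 3.1.** *For invertible $A$ we have $d(A)=d(A^T)=d(A^{-1})$. Changing $a$ entries of $A$ decreases $d(A)$ by at most $a$.*

The next fact is the Gilbert–Varshamov argument.

**Fact 3.2.** *A uniformly random $A\in GL_n(\mathbb F_q)$ has $d(A)>n/5$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* For fixed $\mathbf x\neq0$, each of $A\mathbf x$ and $A^T\mathbf x$ is uniform among the $q^n-1$ nonzero vectors. The number of pairs $(\mathbf x,\mathbf y)$ with $\#\mathbf x+\#\mathbf y\le n/5$ is at most $2^{0.94n}(q-1)^{n/5}\le2^{-0.06n}q^n$. Apply the union bound. ∎

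We use the following subroutines from Roche (2018, Section 6, Theorem 5.2, and Lemma 8.2). The last one is randomized and rests on Cheung et al. (2013).

**Fact 3.3.** *Let $\theta$ have multiplicative order at least $n$, and let $V=(\theta^{ij})_{0\le i<2s,\,0\le j<n}$.*

1. *For $M\in\mathbb F^{n\times n}$, the product $VM$ can be computed in $\widetilde O(\#M+ns)$ operations.*
2. *Given $VZ$ for an unknown $Z\in\mathbb F^{n\times c}$, one can compute a candidate for each column of $Z$ in $\widetilde O(cs+n)$ operations in total. The candidate is correct whenever the column has at most $s$ nonzeros.*
3. *Given a $c\times n$ matrix of rank $c$, one can find and invert a nonsingular $c\times c$ submatrix in $\widetilde O(nc+c^\omega)$ operations.*

## 4 Identifying erroneous rows and columns

In this section $d(A)\ge d$ and $\#D+\#E\le k\le d-2$. Let $P$ be the set of nonzero rows of $D$ and $J$ the set of nonzero columns of $E$. Write $r=\#P$ and $c=\#J$, and put
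$$R=\widetilde A\widetilde B-I.$$
A *cover* of $R$ is a set of rows and a set of columns that together contain all its nonzero entries. Its size is the total number of these rows and columns.

**Lemma 4.1.** *The pair $(P,J)$ is a cover of $R$. Each row in $P$ has at least $d-k+r-1$ nonzeros outside the columns $J$, and each column in $J$ has at least $d-k+c-1$ nonzeros outside the rows $P$. Every other cover has size greater than $r+c$.*

*Proof.* If $j\notin J$, then $\widetilde B_j=B_j$, so $R_j=DB_j$. This column is zero outside $P$, which proves the first claim.

Suppose row $i$ of $D$ has $w\ge1$ nonzeros. By Fact 3.1, row $i$ of $DB$ has at least $d-w$ nonzeros. Hence row $i$ of $R$ has at least $d-w-c$ nonzeros outside $J$. Each other row in $P$ and each column in $J$ accounts for a further error, so $w+(r-1)+c\le k$. This gives the bound for rows. The bound for columns follows by applying it to the inverse pair $(B^T,A^T)$.

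Since $k\le d-2$, these bounds are at least $r+1$ and $c+1$. A cover that omits a row of $P$ must therefore use at least $r+1$ columns outside $J$. A cover that omits a column of $J$ must use at least $c+1$ rows outside $P$. If both happen, the size is at least $r+c+2$. If just one happens, the cover also contains all of $J$ or all of $P$, respectively, so its size is at least $r+c+1$. If neither happens, the cover contains $(P,J)$. ∎

**Lemma 4.2.** *The set $J$ can be found deterministically in $\widetilde O(n^\omega)$ operations. If $k\le d/4$ and $d$ is given, it can be found in $\widetilde O(t+n)$ operations with failure probability at most $n^{-3}$.*

*Proof.* For the first claim, compute $R$. If $r\ge c$, the rows in $P$ have at least $r+1$ nonzeros and all other rows have at most $c$. Thus $P$ consists of the $r$ heaviest rows, and $J$ is the set of columns with a nonzero outside those rows. The case $c\ge r$ is symmetric. Trying every value of $r$ or $c$ gives $2(n+1)$ covers, whose sizes can all be found in $O(n^2)$ steps after sorting. By Lemma 4.1, the smallest is $(P,J)$.

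If $k\le d/4$, each column of $R$ in $J$ has at least $3d/4$ nonzeros, and each other column has at most $d/4$. Choose a random vector $\mathbf x$ as follows. Select each coordinate independently with probability $1/d$, give each selected coordinate a uniform value in $\{0,1\}$, and set the others to zero. For a column with $h$ nonzeros,
$$\tfrac12\bigl(1-e^{-h/d}\bigr)\ \le\ \Pr[\mathbf x^TR_j\ne0]\ \le\ \frac h{2d}.$$
This probability exceeds $1/4$ for $j\in J$ and is at most $1/8$ otherwise. By Hoeffding's inequality, $O(\log n)$ independent trials classify all columns. Each trial computes $(\mathbf x^T\widetilde A)\widetilde B-\mathbf x^T$ in $O(t+n)$ operations. ∎

Applied to the other residual $\widetilde B\widetilde A-I$, the same lemma finds the nonzero columns of $D$.

## 5 Inverse pair correction algorithm

Once the erroneous columns are known, their values are determined by a linear system.

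**Lemma 5.1.** *Let $C$ and $J$ be index sets with $\#C+\#J<d(A)$. There is a set $K$, disjoint from $J$, for which $X=B_{C,K}$ is square and nonsingular. For any such $K$, and any matrix $\widehat A$ that agrees with $A$ outside the columns $C$,*
$$(\widehat A-A)_{*,C}=\bigl(\widehat AB_{*,K}-I_{*,K}\bigr)X^{-1}.\tag{5.1}$$
*In particular, $A$ can be computed in $\widetilde O(n^\omega)$ operations from its columns outside $C$ and the columns of $B$ outside $J$.*

*Proof.* If no such $K$ exists, some nonzero $\mathbf x$ supported on $C$ has $\mathbf x^TB$ supported on $J$. This contradicts $d(B)=d(A)$. Equation (5.1) follows from $\widehat AB-I=(\widehat A-A)B$ by restricting to the columns $K$. ∎

Evaluating (5.1) in full would be too slow when $k$ is small. Algorithm 1 uses it only as a black box.

> **Algorithm 1:** `PairEC`$(\widetilde A,\widetilde B,k,d,\theta)$
>
> **Input:** An inverse pair $(A,B)$ with at most $k$ errors in total, where $4\le4k\le d\le d(A)$, and an element $\theta$ of order at least $n$
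>
> **Output:** $(A,B)$, with probability at least $1-1/n$
>
> 1. Find the nonzero columns $C$ of $D$ and $J$ of $E$ by Lemma 4.2.
> 2. While $C\neq\emptyset$:
>    - (a) Set $s\gets\lceil 2k/\#C\rceil$, and let $V$ be as in Fact 3.3.
>    - (b) Find $K$ disjoint from $J$ such that $X=\widetilde B_{C,K}$ is nonsingular, and compute $X^{-1}$.
>    - (c) Compute $Y\gets\bigl((V\widetilde A)\widetilde B_{*,K}-V_{*,K}\bigr)X^{-1}$.
>    - (d) From $Y$, interpolate a candidate for each column of $D_{*,C}$.
>    - (e) Test each candidate against (5.1), with $\widehat A=\widetilde A$, by multiplying on the left by $O(\log n)$ uniform vectors in $\{0,1\}^n$.
>    - (f) Subtract each candidate that passes from its column of $\widetilde A$, and remove that column from $C$.
> 3. Repeat Step 2 with the matrices exchanged, using $(J,\emptyset)$ in place of $(C,J)$.
> 4. Return $(\widetilde A,\widetilde B)$.

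**Theorem 5.2.** *Suppose $d(A)\ge d$ and $\#D+\#E\le k$, where $1\le k\le d-2$.*

1. *The pair $(A,B)$ can be recovered deterministically in $\widetilde O(n^\omega)$ field operations, without knowing $k$ or $d$.*
2. *If $k\le d/4$, Algorithm 1 recovers it with probability at least $1-1/n$ in $\widetilde O(t+k^\omega)$ field operations.*

*Consequently, if $k$, $d$ and $\theta$ are given and $d=\Omega(n)$, then $\widetilde O(n^2+k^\omega)$ operations suffice for every $k\le d-2$.*

*Proof.* The first part follows from Lemmas 4.2 and 5.1, since $\#C+\#J\le k<d$.

For the second part, let $D$ denote the errors that remain in $\widetilde A$, and suppose that no randomized step has failed so far. Then $C$ is the set of nonzero columns of $D$. Since $K$ avoids $J$, equation (5.1) gives $Y=VD_{*,C}$. At least half the columns in $C$ have at most $s$ nonzeros, so their candidates are correct and pass the test. Hence there are $O(1+\log k)$ rounds.

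An incorrect candidate passes each trial of Step 2(e) with probability at most $1/2$, as in Freivalds (1979). With $O(\log n)$ trials here, and $O(\log n)$ repetitions in Step 2(b), the total failure probability is at most $1/n$.

In each round $s\cdot\#C\le3k$. After $V\widetilde A$ has been computed, the two remaining products in Step 2(c) therefore cost $O(nk)$ by classical multiplication. By Fact 3.3, the whole round costs $\widetilde O(t+nk+k^\omega)$. Every column of $A$ and $B$ has at least $d-1$ nonzeros, so $t\ge2n(d-1)-k\ge nk$, and the middle term is absorbed. Step 3 is analyzed in the same way.

For the last statement, use the first part when $k>d/4$, in which case $n^\omega=O(k^\omega)$. ∎

## 6 Limits of unique correction

The bound $d-2$ in Theorem 5.2 is sharp. Over a sufficiently large field, let $A$ be block diagonal with superregular blocks of size $d-1$, such as Cauchy matrices. Then $d(A)=d$. Form $A'$ by multiplying one row by a scalar other than $0$ or $1$. This preserves the branch number, and it changes $d-1$ entries of the matrix and $d-1$ entries of its inverse. So $(A',A^{-1})$ is $d-1$ errors away from two different inverse pairs, both with branch number $d$.

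In this example the two matrices change by the same amount. The next lemma shows that a smaller change in one forces a much larger change in the other.

**Lemma 6.1.** *Let $A\ne A'$ be invertible and $d=d(A)$. Put $\Delta=A'-A$ and $\Gamma=A'^{-1}-A^{-1}$. Then*
$$\#\Gamma\ \ge\ (d-1)(d-\#\Delta).$$

*Proof.* We may assume $\#\Delta<d$. With $B=A^{-1}$, we have
$$\Gamma=-A'^{-1}\Delta B=-B\Delta A'^{-1}.$$
Suppose $\Delta$ has $r$ nonzero rows, and let $\mathbf x^T$ be one of them, with $w$ nonzeros. Then $r+w-1\le\#\Delta$.

By the first expression, the row space of $\Gamma$ contains $\mathbf x^TB$. So $\Gamma$ has at least $d-w$ nonzero columns. By the second expression, each of these columns is $B\mathbf z$ for some $\mathbf z$ with $0<\#\mathbf z\le r$, and so has at least $d-r$ nonzeros. Therefore
$$\#\Gamma\ge(d-w)(d-r)=(d-1)(d-r-w+1)+(r-1)(w-1)\ge(d-1)(d-\#\Delta).\qquad∎$$

Call $A$ *$(a,b)$-determined* if no pair within $(a,b)$ of $(A,A^{-1})$ is also within $(a,b)$ of a different inverse pair.

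**Theorem 6.2.** *Let $1\le a\le b$, let $A$ be invertible, and put $d=d(A)$. If $2b<(d-1)(d-2a)$, then $A$ is $(a,b)$-determined. If $2b\ge n(n+1-2a)$, it is not. For superregular $A$, these two cases are exhaustive.*

*Proof.* The matrix $A$ fails to be $(a,b)$-determined exactly when some invertible $A'\neq A$ has $\#\Delta\le2a$ and $\#\Gamma\le2b$. The first claim thus follows from Lemma 6.1.

For the second, put $h=\min(2a,n)\ge2$. By counting dimensions, there is a nonzero $\mathbf v$ supported on the first $h$ coordinates such that the first $h-1$ entries of $\mathbf v^TB$ vanish. In particular $\mathbf v^TB\mathbf u_1=0$, so
$$A'=A+\mathbf u_1\mathbf v^T\quad\text{has inverse}\quad B-(B\mathbf u_1)(\mathbf v^TB).$$
Here $\#\Delta\le2a$ and $\#\Gamma\le n(n+1-h)$. If $h=2a$, the latter is at most $2b$ by hypothesis. If $h=n$, it equals $n\le2a\le2b$.

The last claim holds because $d=n+1$ for superregular $A$. ∎

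## 7 Lower bounds

We say that an algorithm *$(a,b)$-corrects* $A$ if, on every input within $(a,b)$ of $(A,A^{-1})$, it outputs a list containing $A$ with probability at least $1/2$. Allowing a list only strengthens the lower bounds. The algorithm may be arbitrary, and in particular need not be algebraic.

### 7.1 Reduction from decoding

The problem $\mathrm{Decode}(\alpha,\beta)$ is the following. Given an invertible $M\in\mathbb F^{n\times n}$ and a vector of the form
$$\mathbf y=M\mathbf v+\mathbf e,\qquad\#\mathbf v\le\alpha,\quad\#\mathbf e\le\beta,$$
find such a pair $(\mathbf v,\mathbf e)$. This is syndrome decoding for the code with parity-check matrix $[\,M\mid I\,]$.

**Theorem 7.1.** *Let $\alpha=\lfloor a/2\rfloor$ and $\beta=\lfloor b/n\rfloor\le n/2-1$. From any correction algorithm running in time $T$, one obtains an algorithm for $\mathrm{Decode}(\alpha,\beta)$ that makes $\beta+1$ calls to it and uses $n^{O(1)}T$ further field operations, with the following properties.*

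1. *If the first algorithm $(a,b)$-corrects every $A$ with $d(A)\ge d$, then the second succeeds with probability at least $1/2$ for every $M$ with $d(M)\ge d+a$.*
2. *If the first algorithm $(a,b)$-corrects a fraction $p$ of $GL_n(\mathbb F_q)$, then for every fixed $(\mathbf v,\mathbf e)$ and uniformly random $M$, the second succeeds with probability at least $p/2$.*

*Proof.* Fix $\beta+1$ disjoint pairs of indices. For each pair, choose a nonzero vector $\mathbf z$ supported on it with $\mathbf z^T\mathbf y=0$, by a fixed rule that depends only on $\mathbf y$. Run the correction algorithm on
$$\widetilde A=M^{-1},\qquad\widetilde B=M-\mathbf y\,\mathbf z^TM.$$

At least one of the pairs avoids the support of $\mathbf e$; consider the first such pair. For it we have $\mathbf z^T\mathbf e=0$, and hence $\mathbf z^TM\mathbf v=0$. Direct multiplication now shows that
$$A=M^{-1}+\mathbf v\mathbf z^T\quad\text{has inverse}\quad B=M-M\mathbf v\,\mathbf z^TM.$$
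The errors in our input, relative to this inverse pair, are
$$D=-\mathbf v\mathbf z^T,\qquad E=-\mathbf e\,\mathbf z^TM.$$
They satisfy $\#D\le2\alpha\le a$ and $\#E\le\beta n\le b$.

If $A$ is in the returned list, we can read $\mathbf v$ from $A-M^{-1}$ and set $\mathbf e=\mathbf y-M\mathbf v$. We try every listed matrix in this way, and return any solution that meets the weight bounds.

By Fact 3.1 we have $d(A)\ge d(M)-a$, which gives the first property.

For the second, fix $(\mathbf v,\mathbf e)$ and note that $A^{-1}\mathbf v=M\mathbf v$. Thus $A$ determines $\mathbf y$, then $\mathbf z$, and finally $M^{-1}=A-\mathbf v\mathbf z^T$. The map $M\mapsto A$ is therefore a permutation of $GL_n(\mathbb F_q)$, so $A$ is uniform when $M$ is. ∎

Decoding random linear codes at low noise is a standard hardness assumption; see Alekhnovich (2003). For $\alpha=\beta$, the best algorithms known to us, which refine that of Prange (1962), take time exponential in $\alpha$.

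**Corollary 7.2.** *Fix $0<\epsilon<1$ and a finite field $\mathbb F_q$. Assume that no randomized polynomial-time algorithm solves $\mathrm{Decode}(\lfloor n^\epsilon\rfloor,\lfloor n^\epsilon\rfloor)$ with constant probability when $M$, $\mathbf v$ and $\mathbf e$ are independent and uniform subject to their constraints. Then no randomized polynomial-time algorithm $(2n^\epsilon,n^{1+\epsilon})$-corrects a constant fraction of $GL_n(\mathbb F_q)$.*

By Fact 3.2 and Theorem 6.2, almost all matrices are $(2n^\epsilon,n^{1+\epsilon})$-determined. The obstacle is therefore purely computational.

For products, the same obstacle appears with far fewer errors. Under the assumption of Corollary 7.2, Theorem 5.2 has no analogue for multiplication.

**Proposition 7.3.** *Let $M\in GL_n(\mathbb F_q)$ and $Z\in\mathbb F_q^{n\times n}$ be independent and uniform. Recovering $Z$ from $M$, a copy of $Z$ with at most $\alpha$ errors, and a copy of $MZ$ with at most $\beta$ errors is at least as hard as $\mathrm{Decode}(\alpha,\beta)$ for uniform $M$.*

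*Proof.* Given $(M,\mathbf y)$, choose a uniform matrix $U$. Present $U$ as the factor and $MU+\mathbf y\mathbf u_1^T$ as the product. These are within $(\alpha,\beta)$ of $(Z,MZ)$ for the uniform matrix $Z=U+\mathbf v\mathbf u_1^T$, and $Z-U$ reveals $\mathbf v$. ∎

### 7.2 An unconditional bound

When both matrices may have $n$ errors, the answer is no longer determined. The number of possible answers grows exponentially with the product $ab$.

**Theorem 7.4.** *Let $n\le a\le b\le n^2/2$. An algorithm that $(a,b)$-corrects a fraction $p$ of $GL_n(\mathbb F_q)$ must, on some input, output a list of expected length at least*
$$\tfrac p2\,q^{\lfloor a/n\rfloor\lfloor b/n\rfloor}.$$

*Proof.* Choose disjoint index sets $P$ and $Q$ of sizes $\lfloor a/n\rfloor$ and $\lfloor b/n\rfloor$. The matrices $I+N$, with $N$ supported on $P\times Q$, form a group of order $q^{\#P\cdot\#Q}$ in which $(I+N)^{-1}=I-N$. This group acts freely on $GL_n(\mathbb F_q)$ by left multiplication.

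The action changes only the rows $P$ of $A$ and the columns $Q$ of $A^{-1}$. Setting those rows and columns to zero therefore gives a single input that is within $(a,b)$ of every inverse pair in the orbit. In some orbit, at least a fraction $p$ of the matrices are corrected. On the input for that orbit, each of them is listed with probability at least $1/2$. ∎

## 8 Algorithms for more errors

Throughout this section, a bound $d\le d(A)$ is given, and
$$w=\lceil4b/d\rceil.$$
Call a row or column *light* if it has at most $w$ errors, and *heavy* otherwise. A matrix with at most $b$ errors has fewer than $d/4$ heavy rows and fewer than $d/4$ heavy columns.

### 8.1 Reduction to decoding

The next theorem is a converse to the first part of Theorem 7.1. For branch numbers $\Omega(n)$ and $b\ge n$, the two reductions match up to constant factors in the error bounds and the branch number.

**Theorem 8.1.** *Let $1\le a\le d/16$ and $a\le b\le d^2/32$. Over any field, $A$ can be recovered deterministically using polynomially many field operations and $2n$ calls to $\mathrm{Decode}(2a,w)$, on matrices with branch number at least $7d/8$. The decoder may behave arbitrarily, within its time bound, on instances that have no solution.*

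*In particular, if $\mathbb F=\mathbb F_q$ and $d=\Omega(n)$, then $A$ can be recovered in time $(nq)^{O(1+\min(a,\,b/n))}$.*

*Proof.* The hypotheses imply $d\ge16$ and $w\le d/4$.

First we make $\widetilde A$ invertible. Its rank is at least $n-a$, and the Schur complement of a maximal nonsingular submatrix is zero. Adding an identity matrix to the complementary block thus gives an invertible matrix and changes at most $a$ entries. So we may assume that $M=\widetilde A^{-1}$ exists and that $\#D\le2a$. By Fact 3.1, $d(M)\ge d-2a\ge7d/8$.

*Decoding the columns and rows.* Since $B-M=MDB$, we have
$$\widetilde B_j-M_j=M(DB_j)+E_j,\qquad\#(DB_j)\le2a.$$
Call the decoder on each of these $n$ vectors, and discard any invalid reply. A valid reply $(\mathbf v,\mathbf e)$ gives a candidate $\mathbf z=\widetilde B_j-\mathbf e$ for $B_j$, which satisfies
$$\mathbf z-B_j=E_j-\mathbf e=M(\mathbf v-DB_j).$$
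By the last expression, an incorrect candidate is wrong in at least $d(M)-4a\ge5d/8$ positions. Every light column receives a candidate, and by the middle expression that candidate is wrong in at most $2w\le d/2$ positions. It is therefore correct.

Transposing gives candidates for the rows of $B$ with the same properties.

*Removing incorrect candidates.* Compare each column candidate with the row candidates at their common entries. A correct column candidate can disagree only with candidates for heavy rows, so it has fewer than $d/4$ disagreements. An incorrect one disagrees with more than $5d/8-d/4>d/4$ of the candidates for light rows. We can thus identify all incorrect column candidates, and likewise all incorrect row candidates. We now know the columns of $B$ outside a set $J$ and its rows outside a set $J'$, where $\#J,\#J'<d/4$.

*Recovering the input.* A nonzero column of $D$ has at most $d/8$ nonzeros. The same column of $BD=B\widetilde A-I$ then has at least $7d/8$ nonzeros, and so has one outside the rows $J'$. The known rows of $B$ therefore reveal the set $C$ of nonzero columns of $D$. Since $\#C+\#J<d$, Lemma 5.1 yields $A$.

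For the last statement, solve each decoding instance by enumerating whichever of $\mathbf v$ and $\mathbf e$ has the smaller weight bound. ∎

For $q\le n^{O(1)}$ and $d=\Omega(n)$, this takes polynomial time whenever $a\le d/16$ and $b=O(n)$. Under the assumption of Corollary 7.2, the bound $O(n)$ cannot be raised to $n^{1+\epsilon}$.

### 8.2 Many errors in both matrices

Our last algorithm guesses the errors in a few rows and columns of $\widetilde A$ and derives everything else from them. For $q\le n^{O(1)}$, its exponent is within a factor $O(\log^2n)$ of that in Theorem 7.4.

**Theorem 8.2.** *Fix $0<\delta\le1$, and let $d=\delta n$ and $d/16\le a\le b$. There is an algorithm that $(a,b)$-corrects every $A\in GL_n(\mathbb F_q)$ with $d(A)\ge d$ in time*
$$(nq)^{O((ab/n^2)\log nq)}.$$

*Proof.* Here $w=O(b/n)=O(ab/n^2)$. If $w>d/4$, then $b=\Omega(n^2)$, and enumerating the at most $(n^2q)^a$ possible matrices $D$ is fast enough. So assume $w\le d/4$.

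Call a row or column *very heavy* if it has more than $d/2$ errors. Each of the two matrices has at most $w$ such rows and $w$ such columns. We enumerate the $n^{O(w)}$ possibilities for these sets, and consider the correct one.

*A repair step.* Suppose we know the rows of $A$ indexed by a set $S$. For each column $j$ of $\widetilde B$ that is not very heavy, enumerate the at most $(nq)^w$ vectors $\mathbf z$ within distance $w$ of $\widetilde B_j$. Keep those for which $A\mathbf z$ agrees with $\mathbf u_j$ on $S$. If column $j$ is light, then $B_j$ is kept. Call $S$ *good* if no incorrect vector is kept for any of these columns. In that case the step returns exactly the light columns of $B$.

An incorrect $\mathbf z$ has $0<\#(\mathbf z-B_j)\le d/2+w\le3d/4$. Hence $A\mathbf z-\mathbf u_j=A(\mathbf z-B_j)$ has at least $d/4$ nonzeros. This has two consequences.

- Any set $S$ that omits fewer than $d/4$ indices is good.
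- A set of $m$ independent uniform indices fails to be good with probability at most $n(nq)^we^{-\delta m/4}$. This is at most $1/8$ for a suitable $m=O(w\log nq)$.

The same step applies after transposing, or after exchanging $A$ and $B$.

*The algorithm.* Sample $m$ rows and $m$ columns of $\widetilde A$. They contain at most $2ma/n$ errors in expectation. By Markov's inequality and the union bound, with probability at least $1/2$ they contain at most $8ma/n$ errors and both samples are good.

Enumerate all ways to change at most $8ma/n$ entries of $\widetilde A$. One of them restores the sampled rows and columns, and for that choice we proceed as follows.

1. Use the sampled rows of $A$ to recover the light columns of $B$.
2. Use the sampled columns of $A$ to recover the light rows of $B$.
3. Use the light rows of $B$, which form a good set, to recover the light columns of $A$.
4. Fewer than $d/4$ columns of each matrix are now missing, so Lemma 5.1 yields $A$.

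The algorithm runs these steps for every choice, abandons a choice if a step fails, and lists all resulting matrices. Its running time is $(n^2q)^{8ma/n}(nq)^{O(w)}$, which is within the stated bound. ∎
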